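# A Coupling Proof of the Lower Bound for Locally Differentially Private Graph Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the local model of differential privacy, each user of a network randomizes her own neighbor list, and a data collector estimates graph statistics from the reports. Imola, Murakami and Chaudhuri proved a general lower bound on the squared error of one-round estimators in this model. Their proof computes the posterior distribution of the graph given the reports.

In this work, we give a simpler proof that computes no posterior. Privacy lets us assume that a matched pair of users ignores the edge between them with probability $e^{-\epsilon}$, and each ignored edge adds a fixed amount to the squared error. This proves the theorem for every $\epsilon$, and the argument extends to approximate differential privacy. We also give short proofs of the accompanying upper bounds for triangle counts.

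## 1 Introduction

Counts of triangles and $k$-stars describe how a network is connected, but they are computed from sensitive relationships. LDP (Local Differential Privacy) protects these relationships without a trusted curator, at a cost in accuracy.

Imola, Murakami and Chaudhuri [1] quantified this cost. Suppose that each edge of a perfect matching on $n$ users changes a statistic by its own fixed amount, of magnitude at least $D$. Their Theorem 7 says that every one-round private estimator then has squared error $\Omega\big(\frac{e^\epsilon}{(e^\epsilon+1)^2}nD^2\big)$, averaged over the subsets of the matching. We take this as the main theorem of [1]. It is the one result there about general statistics, and it yields both the optimality of their $k$-star algorithm and their lower bound for triangles.

The proof in [1] passes to a Boolean version of the problem and conditions on the reports. It then reduces the error to a posterior variance, factorizes the posterior by Bayes' rule, and bounds each factor. We show that one coin toss per pair of users can replace this analysis of the posterior.

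**Our contributions.** Our contributions are as follows:

- We prove the lower bound in full by a short coupling argument (Section 4). The proof cites no other result. It uses the privacy inequality once, in one direction, and finishes with the variance of a sum of fair coins.
- We show that under $(\epsilon,\delta)$-privacy the same argument loses only a factor $1-\delta$.
- As a supplement, we give short proofs of the guarantees for the two triangle algorithms of [1] (Section 5). The lower bound does not depend on these.

## 2 Related Work

**Graph DP.** Qin *et al.* [2] defined edge LDP. Relationship DP, independent cubes, and the two algorithms in Section 5 come from [1]. Eden *et al.* [3] analyze the one-round triangle estimator by first debiasing each noisy edge, and we use their form of the estimator.

**LDP.** Splitting off a common part of two distributions is the classical basis of coupling [4]. In privacy it appears as the "blanket" of Balle *et al.* [5] and the "clones" of Feldman *et al.* [6]. Our equation (3) is the decomposition behind the clones. Those works use it to prove privacy amplification by shuffling. We claim only its use to simplify the lower bound of [1].

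Kairouz *et al.* [7] prove, by linear programming duality, that randomized response is optimal when each party holds one bit. Randomized response can also simulate any private mechanism on two neighboring inputs [8], [9, Lemma 3.2]. Either fact gives another route to the lower bound. We use the second one, with proof, only to recover the exact constant in Proposition 1(b).

**Upper/lower-bounds.** Lower bounds for locally private summation go back to [10, 11]. Eden *et al.* [3] reduce from summation to obtain an interactive lower bound for triangles, and they prove a stronger one-round bound by a reconstruction attack. Chen and Peng [12] prove interactive lower bounds for all fixed patterns. The bounds in [3, 12] concern the worst-case error of subgraph counts for $\epsilon\le 1$, and in that setting they go beyond [1]. The theorem studied here concerns the average error of a general statistic for every $\epsilon$.

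## 3 Preliminaries

### 3.1 Graphs and Local Differential Privacy

**Graphs.** We consider undirected graphs on users $V=\{v_1,\dots,v_n\}$. User $v_i$ holds her neighbor list $\mathbf a_i\in\{0,1\}^n$, the $i$-th row of the adjacency matrix. She reports $\mathcal R_i(\mathbf a_i)$, where $\mathcal R_i$ is a randomized algorithm with an arbitrary output space.

**Definition 1** (Edge LDP [2] and relationship DP [1]). Let $\epsilon\ge0$. The algorithm $\mathcal R_i$ provides *$\epsilon$-edge LDP* if changing one bit of $\mathbf a_i$ multiplies the probability of any event about its report by at most $e^\epsilon$. The tuple $(\mathcal R_1,\dots,\mathcal R_n)$ provides *$\epsilon$-relationship DP* if adding or removing one edge multiplies the probability of any event about the $n$ reports by at most $e^\epsilon$.

For $(\epsilon,\delta)$-relationship DP, an additive term $\delta$ is also allowed. With several rounds, the definitions apply to the reports of all rounds together.

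**RR (Randomized Response).** Warner's RR [13] with budget $\epsilon$ flips a bit with probability $p=\frac1{e^\epsilon+1}$.

### 3.2 Graph Statistics and Utility Metrics

Let $f_\triangle(G)$ be the number of triangles in $G$, and let $f_{k\star}(G)=\sum_i\binom{\deg v_i}{k}$ be the number of $k$-stars. The expected $l_2$ loss of an estimator $\hat f$ of $f$ is $\mathbb E[(\hat f(G)-f(G))^2]$. For a finite set $\mathcal A$ of graphs, we write

$$
L_{\mathcal A}(\hat f)=\frac1{|\mathcal A|}\sum_{G\in\mathcal A}\mathbb E\big[(\hat f(G)-f(G))^2\big].
$$

## 4 Lower Bounds

A *one-round estimator* has the form

$$
\hat f(G)=\tilde f(\mathcal R_1(\mathbf a_1),\dots,\mathcal R_n(\mathbf a_n)),\tag{1}
$$

where the $\mathcal R_i$ are run independently. The aggregate function $\tilde f$ is arbitrary and may use its own random coins. The hard inputs are as follows.

**Definition 2** (Independent cube [1]). Let $G_0$ be a graph, and let $M=\{m_1,\dots,m_\kappa\}$ be a matching on $V$ that has no edge in common with $G_0$. For $x\in\{0,1\}^\kappa$, let $G_x$ be $G_0$ together with the edges $m_j$ for which $x_j=1$. The set $\mathcal A$ of all $G_x$ is a *cube for $f$ with increments $C_1,\dots,C_\kappa$* if

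$$
f(G_x)=f(G_0)+\sum_{j=1}^\kappa C_jx_j\qquad\text{for all }x.\tag{2}
$$

It is an *$(n,D)$-independent cube* if, in addition, $M$ is perfect and $|C_j|\ge D\ge0$ for all $j$.

**Theorem 1.** *Let $\hat f$ be a one-round estimator whose reports provide $\epsilon$-relationship DP, and let $\mathcal A$ be a cube for $f$ with increments $C_1,\dots,C_\kappa$. Then*

$$
L_{\mathcal A}(\hat f)\ \ge\ \frac{e^{-\epsilon}}4\sum_{j=1}^\kappa C_j^2 .
$$

*In particular, if $\mathcal A$ is an $(n,D)$-independent cube, then*

$$
L_{\mathcal A}(\hat f)\ \ge\ \frac18\cdot\frac{e^\epsilon}{(e^\epsilon+1)^2}\,nD^2 .
$$

The second statement is Theorem 7 of [1], with an explicit constant.

*Proof.* **Privacy.** Since $M$ is a matching, the neighbor lists of the two endpoints of $m_j$ depend on $x$ only through $x_j$. Let $P_j^b$ be the joint distribution of their two reports when $x_j=b$, and put $q=e^{-\epsilon}$. Relationship DP for the graphs $G_0$ and $G_0+m_j$ gives $P_j^1(S)\ge qP_j^0(S)$ for every event $S$. Thus $P_j^1-qP_j^0$ is a non-negative measure of mass $1-q$, so

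$$
P_j^1=qP_j^0+(1-q)Q_j\tag{3}
$$

for some probability distribution $Q_j$.

**Coupling.** We prepare both possible reports of each pair in advance. Independently for each $j$, draw $Z_j^0\sim P_j^0$ and toss an independent coin:

- with probability $q$, set $Z_j^1=Z_j^0$ and call $j$ *ignored*;
- otherwise, draw $Z_j^1\sim Q_j$.

Also draw the coins of $\tilde f$ and the reports of any unmatched users, whose lists do not depend on $x$. On input $G_x$, let pair $j$ report $Z_j^{x_j}$, and call the resulting estimate $F(x)$. By (3), $Z_j^b\sim P_j^b$ for both values of $b$, and different pairs are independent. Hence $F(x)$ has the distribution of $\hat f(G_x)$ for every $x$.

**Error.** Fix all of these random choices, and let $I$ be the set of ignored indices. Fix also the bits $x_j$ with $j\notin I$, and let the bits with $j\in I$ be independent fair coins. Then $F(x)$ is constant, whereas $f(G_x)$ has variance $\frac14\sum_{j\in I}C_j^2$ by (2). The mean squared distance of a random variable from a constant is at least its variance. Averaging over the bits outside $I$ therefore gives

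$$
\frac1{2^\kappa}\sum_x\big(F(x)-f(G_x)\big)^2\ \ge\ \frac14\sum_{j\in I}C_j^2 .\tag{4}
$$

Take expectations and use $\Pr[j\in I]=e^{-\epsilon}$ to obtain the first statement. The second follows from $\kappa=n/2$ and $e^{-\epsilon}\ge e^\epsilon/(e^\epsilon+1)^2$. ∎

The pairing of users and the variance of an independent sum are shared with [1]. The difference is that we never ask what a report reveals about an edge, because the ignored bits play no part in producing the reports. For the same reason, continuous reports such as those of the Laplacian mechanism require no densities.

Applying Theorem 1 to disjoint cliques gives the bounds for subgraph counts. The proofs of all remaining statements are in the appendices.

**Corollary 1.** *Let $1\le d\le n-1$. There is a set $\mathcal A$ of graphs of maximum degree at most $d$ such that all one-round estimators with $\epsilon$-edge LDP satisfy*

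$$
L_{\mathcal A}(\hat f_\triangle)\ge\frac{e^{-2\epsilon}}{24}\,n(d-1)^2,\qquad
L_{\mathcal A}(\hat f_{k\star})\ge\frac{e^{-2\epsilon}}{6}\,n\binom{d-1}{k-1}^2 .
$$

For fixed $k$ and $d\ge\max\{k,2\}$, these are the orders $nd^2$ and $nd^{2k-2}$ obtained in [1].

We record two variants. The first holds because the proof needs only that $P_j^0$ and $P_j^1$ overlap. The second recovers the constant that the calculation in [1] yields, which is at most four times ours.

**Proposition 1.** *In the first bound of Theorem 1:*

*(a) if the reports provide only $(\epsilon,\delta)$-relationship DP, the bound holds with the factor $(1-\delta)e^{-\epsilon}/4$;*

*(b) under $\epsilon$-relationship DP, the factor $e^{-\epsilon}/4$ can be raised to $e^\epsilon/(e^\epsilon+1)^2$.*

## 5 Algorithms for Triangles

In this section all privacy budgets are positive.

### 5.1 One-Round Algorithm

**Algorithm.** In $\mathsf{LocalRR}_\triangle$ [1], user $v_i$ applies the RR to her bits for $v_1,\dots,v_{i-1}$. Let $N_r$ be the number of triples of users that span exactly $r$ noisy edges. The output is

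$$
\frac{e^{3\epsilon}N_3-e^{2\epsilon}N_2+e^\epsilon N_1-N_0}{(e^\epsilon-1)^3}.
$$

**Theoretical properties.** Each edge is reported once through the RR, so both notions of privacy hold with budget $\epsilon$.

**Theorem 2.** *On every graph, $\mathsf{LocalRR}_\triangle$ is unbiased and has expected $l_2$ loss at most $\frac{e^{6\epsilon}}{(e^\epsilon-1)^6}\,p\,n^4$.*

Theorem 4 of [1] gives this order for Erdős–Rényi graphs of density $\alpha$, with $p$ replaced by the larger number $p+\alpha(1-2p)$. It therefore follows by averaging. A finer bound in terms of four-cycles is given in [3].

### 5.2 Two-Rounds Algorithm

**Algorithm.** Let $d\ge1$ be a degree bound and $p_1=\frac1{e^{\epsilon_1}+1}$. The first round of $\mathsf{Local2Rounds}_\triangle$ [1] runs the RR as above with budget $\epsilon_1$, and publishes a noisy bit $b_t$ for each pair $t$ of users. In the second round, $v_i$ takes her neighbors with smaller IDs, keeping a uniformly random $d$ of them if there are more. Call this set $U_i$. She reports

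$$
\sum_{t\subseteq U_i,\ |t|=2}(b_t-p_1)+\mathrm{Lap}(d/\epsilon_2),\tag{5}
$$

where $\mathrm{Lap}(s)$ is Laplacian noise of scale $s$. The output is the sum of these reports divided by $1-2p_1$.

In [1], the list is cut to $d$ neighbors before the larger IDs are dropped. We reverse this order so that each edge is read by only one user, which our proof of relationship DP needs. The proofs of edge LDP and of the loss bound apply to either order.

**Theoretical properties.** The following corresponds to Theorems 5 and 6 of [1].

**Theorem 3.** *This algorithm provides $(\epsilon_1+\epsilon_2)$-edge LDP and $(\epsilon_1+\epsilon_2)$-relationship DP. On graphs of maximum degree at most $d$, it is unbiased and has expected $l_2$ loss at most*

$$
\frac{e^{\epsilon_1}}{(e^{\epsilon_1}-1)^2}\left(\frac{nd^3}2+\frac{8e^{\epsilon_1}}{\epsilon_2^2}\,nd^2\right).
$$

## 6 Conclusions

We gave a coupling proof of the general one-round lower bound of [1]. A private protocol behaves as if it ignored an expected $e^{-\epsilon}$ fraction of the matching, and the error is at least the variance contributed by those edges. The coupling prepares each pair's reports separately, so it does not cover protocols with several rounds.

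## A Proof of Statements in Section 4

### A.1 Proof of Corollary 1

Take $\lfloor n/(d+1)\rfloor$ disjoint cliques on $d+1$ users each, and leave the other users isolated. Let $M$ consist of a maximum matching in each clique, and obtain $G_0$ by deleting $M$. Then

$$
\kappa=\Big\lfloor\frac n{d+1}\Big\rfloor\Big\lfloor\frac{d+1}2\Big\rfloor\ge\frac n{2(d+1)}\cdot\frac{d+1}3=\frac n6 .
$$

Whichever other edges of $M$ are present, adding $m_j$ creates exactly $d-1$ triangles and raises two degrees from $d-1$ to $d$. So we have a cube with increments $d-1$ for $f_\triangle$ and $2\binom{d-1}{k-1}$ for $f_{k\star}$.

An edge changes one input bit of each of two independent algorithms, so $\epsilon$-edge LDP implies $2\epsilon$-relationship DP. Now apply Theorem 1 with $2\epsilon$. ∎

### A.2 Proof of Proposition 1

**(a)** Privacy gives $P_j^1(S)\ge q(P_j^0(S)-\delta)$. Hence $P_j^0(S)-P_j^1(S)\le1-q(1-\delta)$ for every $S$, which bounds the total variation distance. Two distributions at total variation distance $\tau$ have a coupling in which the samples coincide on an event of probability $1-\tau$ [4]. Draw $(Z_j^0,Z_j^1)$ from this coupling, and call $j$ ignored on that event. Inequality (4) is unchanged, and $\Pr[j\in I]\ge q(1-\delta)$.

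**(b)** The two factors agree at $\epsilon=0$, so let $\epsilon>0$. Following [8, 9], put

$$
Q_j^b=\frac{e^\epsilon P_j^b-P_j^{1-b}}{e^\epsilon-1}.
$$

By privacy this is a probability distribution, and substitution gives $P_j^b=(1-p)Q_j^b+pQ_j^{1-b}$.

Draw $y\in\{0,1\}^\kappa$ uniformly, and let pair $j$ report $Z_j\sim Q_j^{y_j}$. Compute the estimate, drawing the remaining randomness as before. Only then form $x$, by flipping each $y_j$ independently with probability $p$. The pairs $(x_j,Z_j)$ are independent, and $\Pr[x_j=b,\,Z_j\in S]=\frac12P_j^b(S)$. So the input and the reports have the same joint distribution as in a real run on a uniform $G_x$.

Given everything except the flips, the estimate is constant and $f(G_x)$ has variance $p(1-p)\sum_jC_j^2$. Finally, $p(1-p)=e^\epsilon/(e^\epsilon+1)^2$. ∎

## B Proof of Statements in Section 5

Number the pairs of users $t=1,\dots,\binom n2$. Let $a_t$ and $b_t$ be the true and noisy bits of pair $t$. As in [3], put $Y_t=(b_t-p)/(1-2p)$. The $Y_t$ are independent, with mean $a_t$ and variance $\sigma^2=e^\epsilon/(e^\epsilon-1)^2$. Moreover, $Y_t$ equals $K=e^\epsilon/(e^\epsilon-1)$ if $b_t=1$, and $-1/(e^\epsilon-1)$ otherwise.

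### B.1 Proof of Theorem 2

Let $T(y)$ be the sum, over all triples of users, of the product of the variables $y_t$ on their three pairs. Then $T(a)=f_\triangle(G)$. A triple with $r$ noisy edges contributes $(-1)^{3-r}e^{r\epsilon}/(e^\epsilon-1)^3$ to $T(Y)$, so $T(Y)$ is the output of the algorithm.

Since $T$ is affine in each variable, replacing $a_t$ by $Y_t$ one index at a time gives the standard martingale decomposition

$$
T(Y)-T(a)=\sum_t(Y_t-a_t)W_t .
$$

Here $W_t$ depends only on $Y_1,\dots,Y_{t-1}$. It is a sum of $n-2$ products of two factors, each of magnitude at most $K$. The summands $(Y_t-a_t)W_t$ thus have mean zero and are uncorrelated, so the loss is at most $\binom n2\sigma^2n^2K^4$. Conclude with $\sigma^2=e^{-\epsilon}K^2\le2pK^2$. ∎

### B.2 Proof of Theorem 3

**Privacy.** Fix the first-round reports. Implement the random selection by ordering all users at random and keeping the first $d$ eligible neighbors.

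For a fixed ordering, changing one input bit inserts, deletes or replaces at most one member of $U_i$. This inserts, deletes or replaces at most $d-1$ terms of the sum in (5). All terms lie in $[-p_1,1-p_1]$, an interval of length one containing $0$, so the sum changes by at most $d$.

Noise $\mathrm{Lap}(d/\epsilon_2)$ makes such a sum $\epsilon_2$-private, and budgets add over rounds [14]. This holds for every ordering, and so also for a random one, which gives edge LDP. Relationship DP follows because only the endpoint with the larger ID reads an edge.

**Loss.** This is the calculation of [1], written with the $Y_t$ for budget $\epsilon_1$. Let $c_t$ be the number of common neighbors of pair $t$ whose ID exceeds both IDs in $t$. No list is cut, so the output is $\sum_tc_tY_t$ plus independent noise of mean zero. Its mean is $\sum_tc_ta_t=f_\triangle(G)$, and its variance is

$$
\sigma^2\sum_tc_t^2+\frac{2nd^2}{(1-2p_1)^2\epsilon_2^2}.
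$$

The bound follows from $c_t\le d$, $\sum_tc_t\le n\binom d2$, and $(1-2p_1)^{-2}\le4e^{\epsilon_1}\sigma^2$. ∎
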